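# How Well Can a Representation Preserve Coherence?

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to control the Rademacher complexity of a deep network is to require its last layer to preserve the absolute inner products of the inputs up to constant factors. We determine how far apart these factors must be. Their ratio, the distortion, can be finite on all of $\mathbb R^N$ if and only if $N\le3$. For $m$ random inputs, the best ReLU network has distortion of order $\log m$ when $N=4$ and $m^{(N-4)/(3N-6)}$ when $N\ge5$. If features of both signs are allowed, the order is the same up to $N=6$ and then stays at $m^{1/6}$. We also give nearly sharp bounds in high dimension and in the worst case. The main new tool is a Harnack inequality for the Radon transform.

## 1 Introduction

The empirical Rademacher complexity (ERC) of a deep network is usually bounded through the norms of its weights (Neyshabur et al., 2015; Golowich et al., 2018). Sokolić et al. (2016, Theorem 3) constrain the last layer $f$ instead. They assume that
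$$d_{\min}|x^Ty|\le\langle f(x),f(y)\rangle\le d_{\max}|x^Ty|\tag{1}$$
for all inputs $x,y$, including $x=y$. They obtain a bound that is independent of the depth and improves as $d_{\max}$ decreases. We ask which constants in (1) are possible.

Previous works give qualitative obstructions. The entrywise absolute value of a Gram matrix of four vectors need not be a Gram matrix (see Bhatia & Elsner, 2007). A nonnegative Gram matrix of five vectors need not come from nonnegative vectors (see Frenkel & Weiner, 2014). The closest result is due to Ziegel (2014): continuous rotation-invariant positive definite kernels on $S^{N-1}$, $N\ge4$, are differentiable in the angle on $(0,\pi)$. Such kernels therefore cannot satisfy (1). We know of no earlier estimate of how $d_{\max}/d_{\min}$ must grow with the sample size.

Our contributions are as follows:

- We find the optimal distortion of a random sample, up to a constant factor, in every fixed dimension. Nonnegativity of the features, which the ReLU imposes, changes its order exactly when $N\ge7$.
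- We find the optimal ReLU distortion of a high-dimensional random sample up to logarithmic factors.
- We show that the worst-case distortion of $m$ points is $(1-o(1))\sqrt{m/2}$ for signed features and $m^{1-o(1)}$ for ReLU networks.

### 1.1 Background

For $X\subset\mathbb R^N\setminus\{0\}$, let $D(X)$ be the infimum of $d_{\max}/d_{\min}$ over maps $f$ from $X$ to a real Hilbert space that satisfy (1) with $d_{\min}>0$. Define $D_+(X)$ in the same way, with each $f(x)$ a nonnegative function in an $L^2$ space. Then $D\le D_+$. Neither quantity changes when individual inputs are rescaled, so we take unit inputs unless stated otherwise.

For finite $X$, the quantity $D_+(X)$ is the optimal distortion of bias-free ReLU networks of unrestricted width and any depth $L\ge3$. Indeed, finitely many nonnegative features suffice by Carathéodory's theorem. For large $M$, the two-layer units
$$h_i(x)=\big[x_i^Tx-M\|x-(x_i^Tx)x_i\|_1\big]_+$$
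satisfy $h_i(x_j)=\mathbb 1[i=j]$, and a third layer outputs $\sum_ih_i(x)f(x_i)$.

We write $t=x^Ty$ and $n=N-2$. A number is *dyadic* if it is a power of $1/2$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. In Sections 2, 4 and 5, the constants $c,C$ and those implicit in $\asymp$ may depend on $N$ and on the input distribution. Elsewhere they are absolute.

## 2 Distortion in Fixed Dimension

**Theorem 1.** *If $N\le3$, then $D_+(S^{N-1})<\infty$. If $N\ge4$, then $D(S^{N-1})=\infty$.*

Our main result gives the rate of divergence.

**Theorem 2.** *Fix $N\ge4$. Let $X$ consist of $m$ independent samples from a density on $S^{N-1}$ that is bounded above and bounded away from zero. Then w.h.p. the distortions have the following orders, up to constant factors:*

| | $N=4$ | $N=5$ | $N\ge6$ |
|---|---|---|---|
| $D(X)$ | $\log m$ | $m^{1/9}$ | $m^{1/6}$ |
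| $D_+(X)$ | $\log m$ | $m^{1/9}$ | $m^{(N-4)/(3N-6)}$ |

The lower bound on $D_+$ for $N\ge7$ needs an estimate that uses nonnegativity. Let $I=[-\frac12,\frac12]$, and define shifted Radon transforms on $L^2(\mathbb R\times I^n)$ by
$$(T_sg)(a,u)=\int_{I^n}g(a-s+u^Tv,\,v)\,dv .$$

**Theorem 3.** *For $n\ge1$, $s,s'\in\mathbb R$ and every nonnegative $g\in L^2(\mathbb R\times I^n)$,*
$$\big\|[T_sg-n\,T_{s'}g]_+\big\|_2\le(4\pi|s-s'|)^{n/2}\,\|g\|_2 .$$

The proofs are in Sections 4 and 5. We make some remarks first.

- For a fixed $f$, the ERC of the unit linear classifiers on $f$ is at most $\sqrt{d_{\max}/m}$. Fix the scale by $d_{\min}=1$. For ReLU networks and $N\ge5$, this bound is then at best of order $m^{-(N-1)/(3N-6)}$, rather than $m^{-1/2}$.
- The signed exponent stops at $1/6$ because signed features can use the kernel $t^2$, given by $f(x)=x\otimes x$.
- For $n=1$, Theorem 3 is a standard smoothing estimate. Versions of it appear in Lafforgue (2008) and in the high-low method for incidences (Cohen et al., 2025). The new point is that positivity allows it to be iterated $n$ times, although the norm $\|T_s-T_{s'}\|$ vanishes at most linearly in $|s-s'|$.

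## 3 Distortion in High Dimension

**Theorem 4.** *Let $X$ consist of $m$ independent uniform points of $S^{N-1}$, where $C\log^2m\le N\le m^2$. Then w.h.p.*
$$c\,(\log m)^{-3/2}\,\frac{m^{1/2}}{N^{1/4}}\le D_+(X)\le C(\log m)^{1/2}\,\frac{m^{1/2}}{N^{1/4}} .$$

**Theorem 5.** *Taking suprema over all sets of $m\ge2$ points in all dimensions,*
$$(1-o(1))\sqrt{m/2}\le\sup_XD(X)\le\sqrt{m/2},\qquad m^{1-o(1)}\le\sup_XD_+(X)\le m .$$
*The first supremum equals $\sqrt{m/2}$ whenever a Hadamard matrix of order $m/2$ exists.*

The proofs are in Section 6.

- On uniform high-dimensional data, a ReLU network can have polylogarithmic distortion only up to about $\sqrt N$ samples, whatever its width and depth.
- These results concern hypothesis (1). They do not contradict the observed benefit of the coherence penalty of Sokolić et al. (2016).
- We do not determine $D(X)$ in the setting of Theorem 4, or the transition between fixed $N$ and $N\asymp\log^2m$.

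## 4 Constructions in Fixed Dimension

We may assume $N\ge2$. For a kernel $B$, not necessarily symmetric, write $\gamma(B)\le\Gamma$ if $B(x,y)=\langle g(x),h(y)\rangle$ for nonnegative $L^2$ functions with $\|g(x)\|^2,\|h(y)\|^2\le\Gamma$. By rescaling, it suffices that $\sup\|g(x)\|\cdot\sup\|h(y)\|\le\Gamma$. Concatenating features shows that $\gamma$ is subadditive.

**Lemma 1.** *Suppose $\gamma(B)\le\Gamma$, $\lambda\ge0$, and $|t|\le B+\lambda t^2\le M|t|$ on $X\times X$. Then $D(X)\le C(M+\Gamma)$. If $\lambda=0$, the same bound holds for $D_+(X)$.*

*Proof.* Partition the sphere into cells $A_1,\dots,A_J$, with $J\le C$, so that $t\ge1/2$ within each cell. Concatenate the features $\mathbb 1_{A_i}g+\mathbb 1_{A_j}h$ for all $i<j$ and the features $\mathbb 1_{A_i}$. The resulting kernel equals $B(x,y)$ when $x\in A_i$, $y\in A_j$ and $i<j$. Within a cell it lies in $[1,1+J\Gamma]$. Now append $\sqrt\lambda\,x\otimes x$, and note that $\max(1,\lambda)\le M$. ∎

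**Lemma 2.** *For $0<s\le1/4$ there is a kernel $B_s$ on the sphere with*
$$\mathbb 1[s/2\le|t|\le s]\le B_s\le C\,\mathbb 1[s/4\le|t|\le2s],\qquad\gamma(B_s)\le Cs^{-n/2}.$$

*Proof.* Let $E$ be a uniformly random two-dimensional subspace, and let $U_E$ be the set of unit vectors within distance $\rho=\sqrt{s/40}$ of $E$. If the projections of $x,y\in U_E$ onto $E$ make an angle $\theta$, then $|t-\cos\theta|\le2\rho^2=s/20$.

Divide the unit circle of $E$ into equal arcs of length in $[s/40,s/20]$. By projection, this divides $U_E$ into cells. On a product of two cells, $t$ varies by at most $s/5$. Call such a product *active* if it contains a pair with $s/2\le|t|\le s$. Throughout an active product we have $s/4\le|t|\le2s$ and $|\cos\theta|\le2s$. Hence each cell belongs to at most $C$ active products.

Let $B_E$ be the indicator of the union of the active products. Using one coordinate per active product gives $B_E=\langle g_E(x),h_E(y)\rangle$, where the factors are nonnegative and have squared norms at most $C\mathbb 1_{U_E}$.

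We have $\mathbb P(x\in U_E)\le C\rho^n$. For $|t|\le1/2$ we also have $\mathbb P(x,y\in U_E)\asymp\rho^{2n}$. This is because the event lies between balls of radii $c\rho$ and $C\rho$ about $\operatorname{span}(x,y)$ in the Grassmannian, which has dimension $2n$. So $B_s=Cs^{-n}\,\mathbb EB_E$ has the stated properties. ∎

To cover $|t|\ge1/4$, partition the sphere into at most $C$ cells of diameter at most $1/16$. Let $B_*$ be the indicator of the union of those products of cells that contain a pair with $|t|\ge1/4$. Then $\gamma(B_*)\le C$, and $|t|\ge1/8$ on its support.

For $0\le\delta\le1/4$, put $B^\delta=B_*+\sum_{\delta\le s\le1/4}sB_s$. Here and in (2) the sum is over dyadic $s$. At any pair, at most four terms of the sum are nonzero. Therefore
$$|t|\,\mathbb 1[|t|\ge\delta]\le B^\delta\le C|t|,\qquad\gamma(B^\delta)\le C\Lambda(\delta),\quad\Lambda(\delta)=\sum_{\delta\le s\le1}s^{1-n/2}.\tag{2}$$
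If $N\le3$, then $\Lambda(0)<\infty$, and Lemma 1 applied to $B^0$ proves the first half of Theorem 1. The second half follows from Theorem 2.

On a finite sample, we cover the small inner products with the random covering idea of Alon (1986).

**Lemma 3.** *Let $0<\eta\le\delta\le1$, and suppose the graph $\{|t|<\eta\}$ on a finite set $X$ has degrees at most $\Delta$, where $\Delta\ge1$. Then there is a kernel $R$ on $X$ with*
$$|t|\,\mathbb 1[|t|\le\delta]\le R\le(2\delta/\eta)|t|,\qquad\gamma(R)\le4\delta\sqrt\Delta .$$

*Proof.* Put each point in a set $A$ independently with probability $r=1/(2\Delta)$. Let $A'$ be the set of points with no neighbour in $A$. The kernel $F(x,y)=(2/r)\,\mathbb P(x\in A,\,y\in A')$ vanishes on edges and lies in $[1,2]$ elsewhere. It satisfies $\gamma(F)\le2/\sqrt r$.

The matrix $F'=|t|\,\mathbb 1[|t|<\eta]$ has rows of norm at most $\eta\sqrt\Delta$, so $\gamma(F')\le\eta\sqrt\Delta$. Take $R=\delta F+F'$. ∎

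**Upper bounds in Theorem 2.** Here and in Section 5, let $\eta$ be a dyadic number with $\eta\asymp m^{-1/3}$. By Chernoff's bound, w.h.p. we may take $\Delta=Cm\eta\asymp\eta^{-2}$. Apply Lemma 1 first to $B^\delta+R$ with $\lambda=0$, and then to $R$ with $\lambda=1/\delta$. This gives
$$D_+(X)\le C\big(\Lambda(\delta)+\delta/\eta\big),\qquad D(X)\le C\big(1/\delta+\delta/\eta\big).$$
With $\delta=\eta^{2/n}$, the first bound is $C\log m$ for $n=2$ and $Cm^{(n-2)/(3n)}$ for $n\ge3$. With $\delta=\sqrt\eta$, the second is $Cm^{1/6}$. Since $D\le D_+$, all the upper bounds follow. ∎

## 5 Lower Bounds in Fixed Dimension

### 5.1 The Radon Transform

For $w\in L^1(\mathbb R)$, let $T_w=\int w(s)T_s\,ds$. This operator has kernel $w(a-b+u^Tv)$. After a Fourier transform in the first variable, it acts at frequency $\omega$ as $\hat w(\omega)$ times the operator on $L^2(I^n)$ with kernel $e^{i\omega u^Tv}$. For $n=1$, the latter has norm at most $1$, and at most $\sqrt{2\pi/|\omega|}$ by Plancherel's theorem. Taking tensor powers gives
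$$\|T_w\|\le\sup_\omega|\hat w(\omega)|\min(1,2\pi/|\omega|)^{n/2}.\tag{3}$$

**Proof of Theorem 3.** By translation, take $s'=0$. Define
$$(\tau g)(a,u)=g(a-s,u),\qquad(R_jg)(a,u)=\int_Ig(a+u_jv,\,u_1,\dots,u_{j-1},v,u_{j+1},\dots,u_n)\,dv .$$
These operators preserve nonnegativity, and $\tau$ commutes with each $R_j$. Moreover, $T_0=R_n\cdots R_1$ and $T_s=\tau T_0$. Since $|1-e^{i\omega s}|\le\sqrt{2|\omega s|}$, the Fourier calculation above gives
$$\|(1-\tau^{-1})R_j\|\le\varepsilon:=\sqrt{4\pi|s|}.$$

Put $g_0=g$ and $g_j=R_jg_{j-1}$. We construct functions $e_j$ such that
$$0\le e_j\le\tau g_j,\qquad\tau g_j\le jg_j+e_j,\qquad\|e_j\|_2\le\varepsilon^j\|g\|_2 .$$
Start with $e_0=\tau g$. Given $e_j$, write $R=R_{j+1}$ and set $e_{j+1}=[Re_j-\tau^{-1}Re_j]_+$. Then $\|e_{j+1}\|_2\le\varepsilon\|e_j\|_2$ and $e_{j+1}\le Re_j\le\tau g_{j+1}$. The last inequality also gives $\tau^{-1}Re_j\le g_{j+1}$. Hence
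$$\tau g_{j+1}\le jg_{j+1}+Re_j\le jg_{j+1}+\tau^{-1}Re_j+e_{j+1}\le(j+1)g_{j+1}+e_{j+1}.$$
The case $j=n$ is the theorem. ∎

### 5.2 Passing to a Sample

Let $Q=I^{n+1}$. Let $x_i=(a_i,u_i)$ and $y_j=(b_j,v_j)$, for $1\le i,j\le k$, be independent and uniform in $Q$. Put $t_{ij}=a_i-b_j+u_i^Tv_j$.

For bounded $w\in L^1(\mathbb R)$, let $W$ be the restriction of the kernel of $T_w$ to $Q\times Q$, so that $W(x_i,y_j)=w(t_{ij})$. Every row and column of $W$ has $L^1$ norm at most $\|w\|_1$ and $L^2$ norm at most $\|w\|_2$.

The next lemma follows the cut-norm sampling argument of Rudelson & Vershynin (2007).

**Lemma 4.** *With probability at least $1-4k^{-1/3}$, all vectors $p_i,q_j$ of norm at most one satisfy*
$$k^{-2}\sum_{i,j}w(t_{ij})\langle p_i,q_j\rangle\le C\big(\|T_w\|+k^{-1/2}\|w\|_2+k^{-1/3}\|w\|_1\big).$$

*Proof.* By Grothendieck's inequality, the left side is at most an absolute constant times
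$$\Phi=k^{-2}\max_{\beta\in\{\pm1\}^k}\sum_i|F_\beta(x_i)|,\qquad F_\beta=\sum_j\beta_jW(\cdot,y_j).$$
Let $\xi_i$ be Rademacher variables. Symmetrization and contraction in the $x_i$ give
$$k^2\,\mathbb E\Phi\le k\,\mathbb E\max_\beta\|F_\beta\|_1+2\,\mathbb E\sum_j\Big|\sum_i\xi_iw(t_{ij})\Big|\le k\,\mathbb E\max_\beta\|F_\beta\|_1+2k^{3/2}\|w\|_2 .$$
Next, $\max_\beta\|F_\beta\|_1=\sup_{|h|\le1}\sum_j|\langle h,W(\cdot,y_j)\rangle|$. The same two steps in the $y_j$ bound its expectation by $k\|T_w\|+2\sqrt k\|w\|_2$. Thus $\mathbb E\Phi\le\|T_w\|+4k^{-1/2}\|w\|_2$.

Resampling $x_i$ changes $\Phi$ by at most $(Y+Y')/k$, where $Y=k^{-1}\sum_j|w(t_{ij})|$ and $Y'$ is its resampled version. We have $\mathbb EY^2\le\|w\|_1^2+\|w\|_2^2/k$. The same holds for the $y_j$, so the Efron–Stein inequality gives
$$\operatorname{Var}\Phi\le4\|w\|_1^2/k+4\|w\|_2^2/k^2.$$
Apply Chebyshev's inequality with deviation $k^{-1/2}\|w\|_2+k^{-1/3}\|w\|_1$. ∎

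Grothendieck's inequality discards nonnegativity, so we also need a one-sided sampling bound. It is related to the optimistic rates of Srebro et al. (2010), and its proof uses the perceptron covering argument of Zhang (2002).

**Lemma 5.** *Let $Z_1,\dots,Z_k$, $k\ge2$, be i.i.d. in the unit ball of a separable Hilbert space. Let $\mathcal B$ be a subset of that ball with $\mathbb E[\langle Z_1,\beta\rangle]_+^2\le\sigma^2$ for all $\beta\in\mathcal B$. With probability at least $1-1/k$,*
$$\sup_{\beta\in\mathcal B}\sum_i[\langle Z_i,\beta\rangle]_+^2\le C(k\sigma^2+\log^2k).$$

*Proof.* Take an independent copy $(Z_i')$ of the sample. Let $V(\beta,\theta)=\#\{i:\langle Z_i,\beta\rangle\ge\theta\}$, and define $V'$ likewise. We claim that, with probability at least $1-1/(2k)$,
$$V(\beta,\theta)\le2V'(\beta,\theta/2)+C\theta^{-2}\log k\quad\text{for all }\|\beta\|\le1\text{ and dyadic }\theta\ge1/k.\tag{4}$$

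Condition on the unordered pairs $\{Z_i,Z_i'\}$. Given $\beta$, start from $\tilde\beta=0$. While one of the $2k$ points $z$ has $|\langle z,\beta-\tilde\beta\rangle|>\theta/4$, add $\pm\theta z/4$ to $\tilde\beta$, using the sign of this inner product. Each step reduces $\|\beta-\tilde\beta\|^2$ by at least $\theta^2/16$. So the final $\tilde\beta$ lies in a fixed set of size at most $(4k+1)^{16/\theta^2}$. It satisfies
$$V(\beta,\theta)\le V(\tilde\beta,3\theta/4),\qquad V'(\tilde\beta,3\theta/4)\le V'(\beta,\theta/2).$$
For a fixed argument $(\tilde\beta,3\theta/4)$ we have $\mathbb E(3/2)^{V-2V'}\le1$, since each pair contributes a factor $1$, $\frac23$ or $\frac12(\frac32+\frac49)$. Markov's inequality and a union bound give (4).

For $0\le z\le1$, summing over dyadic $\theta\ge1/k$, we have
$$z^2\le4/k^2+4\sum_\theta\theta^2\,\mathbb 1[z\ge\theta],\qquad\sum_\theta\theta^2\,\mathbb 1[z\ge\theta/2]\le6z^2 .$$
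So (4) implies $\sum_i[\langle Z_i,\beta\rangle]_+^2\le48\sum_i[\langle Z_i',\beta\rangle]_+^2+C\log^2k$.

Suppose the left side exceeds $96k\sigma^2+C\log^2k$ for some $\beta\in\mathcal B$, chosen using only $(Z_i)$. By Markov's inequality, (4) then fails with conditional probability at least $1/2$. This situation therefore has probability at most $1/k$. ∎

**Lemma 6.** *Suppose $\langle h,T_wg\rangle\le\sigma\|g\|_2\|h\|_2$ for all $g,h\ge0$, where $\sigma\ge0$. With probability at least $1-2/k$, all nonnegative vectors $p_i,q_j$ of norm at most one satisfy*
$$k^{-2}\sum_{i,j}w(t_{ij})\langle p_i,q_j\rangle\le C\big(\sigma+\|w\|_\infty k^{-1/2}\log k\big).$$

*Proof.* Normalize $\|w\|_\infty=1$ and put $\sigma'=\sigma+k^{-1/2}\log k$. Apply Lemma 5 to $Z_j=W(\cdot,y_j)$, with $\mathcal B$ the nonnegative part of the unit ball of $L^2(Q)$. It gives $\sum_j[\langle Z_j,h\rangle]_+^2\le Ck\sigma'^2$ for all $h\in\mathcal B$.

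By duality, the vector $Z(x)=k^{-1/2}(W(x,y_j))_{j\le k}$ satisfies $\int_Q[\langle Z(x),\beta\rangle]_+^2\,dx\le C\sigma'^2$ for every nonnegative unit vector $\beta$. Apply Lemma 5 to the $Z(x_i)$, conditionally on the $y_j$. We obtain
$$\sum_{i,j}w(t_{ij})\alpha_i\beta_j\le Ck\sigma'\|\alpha\|_2\|\beta\|_2\qquad\text{for all }\alpha,\beta\ge0 .$$
Use this for each coordinate of the $p_i,q_j$, and sum by Cauchy–Schwarz. ∎

### 5.3 Lower Bounds in Theorem 2

Consider the maps $(a,u)\mapsto(1,a,u)$ and $(b,v)\mapsto(-b,1,v)$. After normalization, they send the uniform law on $Q$ to two laws with bounded densities on the sphere. The input distribution is therefore a mixture in which both laws have positive weight.

So w.h.p., after rescaling, $X$ contains $k\asymp m$ independent points of each type. Their squared norms are at most $N$, and the inner products between the two types are the $t_{ij}$ of Section 5.2.

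Let $f$ satisfy (1) with $d_{\min}=1$ and $d_{\max}=d$. Write $p_i,q_j$ for its values on these points. Then
$$|t_{ij}|\le\langle p_i,q_j\rangle\le d|t_{ij}|,\qquad\|p_i\|^2,\|q_j\|^2\le Nd .$$
Put $S(w)=k^{-2}\sum_{i,j}w(t_{ij})\langle p_i,q_j\rangle$ and $\phi_r=(2r)^{-1}\mathbb 1_{[-r,r]}$. None of the events used below depends on $f$.

The density of $t_{ij}$ is at most $1$, and at least $c$ on $[-\frac14,\frac14]$. So for $r\le1/4$, the average $k^{-2}\sum\phi_r(t_{ij})|t_{ij}|$ has mean in $[cr,r/2]$. Its terms lie in $[0,\frac12]$, and terms in different rows and columns are independent. Its variance is thus at most $r/k$. By Chebyshev's inequality and a union bound, w.h.p.
$$cr\le S(\phi_r)\le dr\qquad\text{for all dyadic }r\in[\eta,\tfrac14].\tag{5}$$
We will also use that, for $r\ge\eta$,
$$|\hat\phi_r(\omega)-\hat\phi_\eta(\omega)|\le C\min(1,r^2\omega^2).\tag{6}$$

*The case $N=4$.* Let $w=\sum r^{-1}(\phi_r-\phi_\eta)$, summed over dyadic $r\in[\eta,\frac14]$. By (6), $|\hat w(\omega)|\le C|\omega|$, so $\|T_w\|\le C$ by (3). Also $\|w\|_1\le C\eta^{-1}$ and $\|w\|_2\le C\eta^{-3/2}$. Lemma 4 gives $S(w)\le Cd$, while (5) gives $S(w)\ge c\log m-2d$. Hence $d\ge c\log m$.

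*Signed features, $N\ge5$.* Put $\kappa=\min(2,n/2)$, choose a dyadic $\delta\asymp\eta^{1/\kappa}$, and let $w=\phi_\delta-\phi_\eta$. By (6), $|\hat w(\omega)|\le C|\delta\omega|^\kappa$, so $\|T_w\|\le C\eta$ by (3). Also $\|w\|_1\le2$ and $\|w\|_2\le C\eta^{-1/2}$. Lemma 4 and (5) give
$$c\delta-d\eta\le S(w)\le Cd\eta .$$
Thus $d\ge c\delta/\eta$. This is of order $m^{1/9}$ for $N=5$ and $m^{1/6}$ for $N\ge6$. Since $D\le D_+$, one case remains.

*Nonnegative features, $N\ge7$.* Choose a dyadic $\delta\asymp\eta^{2/n}$, and let $w=\phi_\delta-n\phi_\eta$. Averaging Theorem 3 over $|s|\le\delta$ and $|s'|\le\eta$ gives
$$\langle h,T_wg\rangle\le C\eta\|g\|_2\|h\|_2\qquad\text{for all }g,h\ge0.\tag{7}$$
Fix a real Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]$. Write $w=w_0+w_1$, where $w_0=w*\delta^{-1}\psi(\cdot/\delta)$.

The function $\hat w_1$ is bounded by $C$ and vanishes for $|\omega|\le1/\delta$, so $\|T_{w_1}\|\le C\eta$ by (3). Moreover, $\|w_1\|_1\le C$ and $\|w_1\|_2\le C\eta^{-1/2}$. Lemma 4 gives $S(w_1)\le Cd\eta$.

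Since $\|T_{w_1}\|\le C\eta$, inequality (7) also holds for $w_0$. Since $n\ge5$, we have $\|w_0\|_\infty\le C/\delta\le Cm^{2/15}$. Lemma 6 gives
$$S(w_0)\le Cd\,(\eta+m^{-11/30}\log m)\le Cd\eta .$$
By (5), $S(w)\ge c\delta-nd\eta$. Therefore $d\ge c\delta/\eta\asymp m^{(n-2)/(3n)}$, which completes the proof of Theorem 2. ∎

## 6 Proofs in High Dimension

### 6.1 Proof of Theorem 4

Put $p=N^{1/4}m^{-1/2}\le1$ and $\eta=p/\sqrt N$. Let $\mathcal G$ be the graph $\{|t|<\eta\}$ on $X$.

For independent uniform points, the density of $t$ is at most $C\sqrt N$, and at least $c\sqrt N$ on $|t|\le N^{-1/2}$. Also $\mathbb P(|t|\ge r)\le2e^{-Nr^2/2}$. By these estimates and the Chernoff and Chebyshev inequalities, w.h.p.:

- all degrees of $\mathcal G$ are at most $\Delta=Cmp$;
- distinct points have $|t|\le\delta=C\sqrt{(\log m)/N}$;
- $\sum_{x,y\in X}|x^Ty|\ge cm^2/\sqrt N$.

*Upper bound.* Mark each vertex independently with probability $q=1/(4\Delta)$. Let $A$ be the set of marked vertices with no marked neighbour. Two distinct nonadjacent vertices both lie in $A$ with probability in $[q^2/2,q^2]$, and adjacent vertices never do.

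Use the feature $x\mapsto\sqrt{2\delta}\,q^{-1}\mathbb 1[x\in A]$, with values in $L^2$ of this probability space. Add the indicator of each vertex. For each edge, add a feature equal to $\sqrt{|t|}$ at its two ends and zero elsewhere.

The resulting kernel equals $|t|$ on edges and lies in $[\delta,2\delta]$ on other distinct pairs. On the diagonal it lies in $[1,1+9\delta\Delta]$. The distortion is at most $2\delta/\eta+1+9\delta\Delta\le C\sqrt{\log m}/p$.

*Lower bound.* Let $\alpha$ be the independence number of $\mathcal G$. Motzkin & Straus (1965) proved that, for all $z\ge0$,
$$\Big(\sum_iz_i\Big)^2\le\alpha\Big(\sum_iz_i^2+2\sum_{\{i,j\}\in\mathcal G}z_iz_j\Big).$$
Summing this over the features gives $cm^2/\sqrt N\le\alpha\,D_+(X)\,m(1+\Delta\eta)$. As $\Delta\eta\le C$, we get $D_+(X)\ge c/(p^2\alpha)$. It remains to show that w.h.p. $\alpha\le C(\log m)^{3/2}/p$.

Let $\nu$ be the uniform measure on the sphere, and let $(x,y)$ be a uniformly random orthogonal pair of unit vectors. We use Theorem 5.2 of Klartag & Regev (2011): if $F,G\ge0$ are bounded with $\nu$-mean one, and $s=\log(2\|F\|_\infty)\log(2\|G\|_\infty)\le cN$, then $|\mathbb EF(x)G(y)-1|\le Cs/N$.

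Put $\varepsilon=cp/\sqrt{\log m}$ and $y'=\sqrt{1-\varepsilon^2}\,y+\varepsilon z$. Here $z$ is a uniform unit vector in $y^\perp$, independent of $x$ given $y$. Let $A,A'$ be sets of measure at least $m^{-3}$. Taking $F=\mathbb 1_{A'}/\nu(A')$ and $G(y)=\mathbb P(y'\in A\mid y)/\nu(A)$ gives
$$\mathbb P(x\in A',\,y'\in A)\ge\tfrac12\nu(A)\nu(A').$$
The variable $x^Ty'=\varepsilon x^Tz$ has density at most $C\sqrt N/\varepsilon$. If the constant in $\varepsilon$ is small, then $\mathbb P(|x^Ty'|\ge\eta)\le m^{-6}/4$. By rotation invariance, the law of $(x,y')$ has density at most $C/\varepsilon$ with respect to $\nu\otimes\nu$ on $\{|t|<\eta\}$. Hence
$$(\nu\otimes\nu)\big((A'\times A)\cap\{|t|<\eta\}\big)\ge c_1\varepsilon\,\nu(A)\nu(A').\tag{8}$$

We now expose sample points $x_1,\dots,x_r$ one at a time, in the manner of Kleitman & Winston (1982). Let $A_j$ be the set of unit vectors $y$ with $|x_i^Ty|\ge\eta$ for all $i\le j$. If $\nu(A_j)<m^{-3}$, put $E_j=A_j$. Otherwise, let $E_j$ be the set of $x$ whose band $\{y:|x^Ty|<\eta\}$ covers less than a $c_1\varepsilon$ fraction of $A_j$. In both cases $\nu(E_j)<m^{-3}$, in the second by (8).

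Suppose $x_1,\dots,x_r$ span no edge. At each step with $x_{j+1}\notin E_j$, we have $\nu(A_j)\ge m^{-3}$ and $\nu(A_{j+1})\le(1-c_1\varepsilon)\nu(A_j)$. There are at most $r_0=\lceil1+3\log m/(c_1\varepsilon)\rceil$ such steps.

For $r=2r_0$, at least half of the steps therefore have $x_{j+1}\in E_j$. This has probability at most $2^rm^{-3r/2}$. A union bound over the at most $m^r$ subsets of size $r$ shows that w.h.p. $\alpha<r\le C(\log m)^{3/2}/p$. ∎

### 6.2 Proof of Theorem 5

Write $t_{ij}=x_i^Tx_j$ and $\mu=\sqrt{m/8}$. Let $E$ have zero diagonal and off-diagonal entries $[\,|t_{ij}|-\mu t_{ij}^2]_+$, which lie in $[0,1/(4\mu)]$. For any $z\in\mathbb R^m$,
$$z^TEz\ge-\frac{\|[z]_+\|_1\,\|[-z]_+\|_1}{2\mu}\ge-\frac{\|z\|_1^2}{8\mu}\ge-\mu\|z\|_2^2 .$$
So $\mu(t_{ij}^2)+E+\mu\,\mathrm{Id}$ is a Gram matrix. Its diagonal entries equal $2\mu\ge1$, and its other entries are $\max(|t_{ij}|,\mu t_{ij}^2)$. Hence $D(X)\le2\mu=\sqrt{m/2}$.

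For the lower bound, take the standard basis $e_i$ of $\mathbb R^h$ and the normalized rows $y_j$ of a Hadamard matrix of order $h$. By (1), $f$ maps each basis to an orthogonal family. Therefore
$$d_{\min}h^{3/2}\le\Big\langle\sum_if(e_i),\sum_jf(y_j)\Big\rangle\le h\,d_{\max},$$
so the distortion is at least $\sqrt h$. Paley's construction gives Hadamard orders $h\le m/2$ with $h=(1-o(1))m/2$, and adding points cannot decrease the distortion.

For $D_+(X)\le m$, use the indicator of each point and, for each pair, a feature equal to $\sqrt{|t_{ij}|}$ on that pair.

Finally, Alon & Szegedy (1999) proved that for all $k$ and $N$ there are $N^{\beta(k)}$ nonzero vectors in $\mathbb R^N$ among which any $k+1$ contain an orthogonal pair. Here $\beta(k)=c\log_2(k+2)/\log_2\log_2(k+2)$. Take $m$ such vectors, normalized, with $N=\lceil m^{1/\beta(k)}\rceil$.

A nonnegative feature cannot be positive on both members of an orthogonal pair. So it is positive on at most $k$ points. Since the matrix $(t_{ij})$ has trace $m$ and rank at most $N$,
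$$d_{\min}\frac{m^2}N\le d_{\min}\sum_{i,j}t_{ij}^2\le\Big\|\sum_if(x_i)\Big\|^2\le k\sum_i\|f(x_i)\|^2\le km\,d_{\max}.$$
Thus $D_+(X)\ge m/(kN)$. Since $\beta(k)\to\infty$, the supremum is $m^{1-o(1)}$. ∎
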